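# Stabilising Weights for Simultaneous Moving Horizon Estimation and Control with Quadratic Costs and Long Windows

Claude

*Autonomous unpublished manuscript*

**Summary.** Simultaneous moving horizon estimation and control minimises a weighted sum $\varphi\Psi_E+(1-\varphi)\Psi_C$ of an estimation cost and a control cost. We ask whether it is stabilising whenever the min–max problem with the same stage costs is solvable. Solvability means $\theta\gamma_*^2<1$, where $\theta=(1-\varphi)/\varphi$ and $\gamma_*$ is the optimal $H_\infty$ gain. We consider quadratic costs, nominal predictions and sufficiently long windows, for stabilisable and detectable linear plants and, locally, for nonlinear plants with such a linearisation. The answer is yes for one state and no for two or more. For $n$ states, the best constant $c_n$ such that $\theta\gamma_*^2<c_n$ guarantees stability lies between $1/(160n^2)$ and $\tan^2(\pi/4n)$. The lower bound follows from a dimension-free trace-norm criterion, which also covers adaptive weights. In the limit of vanishing state weight and process disturbance level, with no modes on the unit circle, we obtain the exact worst-case threshold as a sum of arctangents.

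## 1 Introduction

Model predictive control (*MPC*) computes the input by optimising over a forward window that starts at the current state. When only noisy outputs are available, moving horizon estimation (*MHE*) supplies that state by optimising over a backward window [1]. Most output-feedback designs solve the two problems in sequence and treat the estimation error as a disturbance; see [2] and its references.

Copp and Hespanha [3] merged both problems into one *min–max* optimisation, in which the unknown state and disturbances play against the controller. Deniz, Sanchez, Murillo and Giovanini [4] proposed instead to *minimise* $\varphi\Psi_E+(1-\varphi)\Psi_C$ over both windows. They relate the choice $\varphi=1/2$ to the scheme of [3], and they take an infinite-horizon problem with finite induced gain as their benchmark. Their stability theorem restricts the window lengths but not $\varphi$, and they suggest adapting $\varphi$ online as future work.

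Joint minimisation moves the estimate towards states that are cheap to control. For linear plants this bias has the form found by Whittle [5] in risk-seeking control, whose risk-averse counterpart leads to $H_\infty$ control [6]. The closest stability result that we know of is due to Schiller, Buschermöhle and Müller [7]. For a discounted estimation cost, they prove local exponential input-to-state stability if the estimation weight is large enough. Their condition gives an explicit estimation horizon and allows any control horizon. It is a sufficient condition, expressed through Lyapunov and Lipschitz certificates, and they give no converse.

In this article we ask how the stabilising weights compare with the weights for which the min–max problem is solvable. We use quadratic costs, nominal predictions and long windows. For nonlinear or constrained plants, the conclusions are local and require a stabilisable and detectable linearisation. With $\theta=(1-\varphi)/\varphi$, the results are the following.

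- There is an explicit $2n\times2n$ matrix $H$, with operator norm at most $\gamma_*$, such that $40\,\theta\|H\|_1^2<1$ guarantees stability. Here $\|H\|_1$ is the trace norm. The weight may vary arbitrarily in a compact part of this range (Theorem 1).
- Suppose that no mode lies on the unit circle, and let the state weight and the process disturbance level tend to zero. Let $\sigma_i$ be the distinct reciprocal Hankel singular values of the unstable part. Then all plants with these values are stabilised if and only if $\sum_i\arctan(\sqrt\theta\,\sigma_i)\le\pi/4$ (Theorem 2).
- Consequently, the worst-case loss with respect to the min–max range is of exact order $n^2$. Moreover, no Schatten norm with $p>1$ can replace the trace norm (Corollary 1).

Several ingredients are classical. The use of Hankel-type operators follows $H_\infty$ theory [8], and the trace-norm bound on an impulse response comes from Glover [9] and Boyd and Doyle [10]. The limit of $\gamma_*$ in Theorem 2 is a discrete-time form of Glover's robust stabilisation formula [11]. The determinant in Lemma 6 is a trigonometric case of an identity of Frobenius [12]. We prove the versions that we need.

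Section 2 states the problem and Section 3 the stability results. Section 4 gives two examples and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and setup

### 2.1 Notation

We write $|x|$ for the Euclidean norm and $|x|_Q^2=x^*Qx$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values. A matrix is Schur if its eigenvalues lie in the open unit disc.

For a sequence $g=(g_j)_{j\in\mathbb Z}$, let $g^-$ and $g^+$ be its parts supported on $j<0$ and $j\ge0$, and let $(\tau g)_j=g_{j-1}$. For summable $g$, put
$$\|g\|_{\mathbb T}=\max_{|\zeta|=1}\Big|\sum_jg_j\zeta^{-j}\Big|,\qquad\text{so that}\qquad\|g\|_{\ell_2}\le\|g\|_{\mathbb T}\le\sum_j|g_j|.$$

### 2.2 Problem statement

Consider the plant
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad x_k\in\mathbb R^n.\tag{1}$$

**Assumption 1.** The maps $f$ and $h$ are continuous. They vanish at the origin and are differentiable there, with linearisation $(A,B,C)$. The pair $(A,B)$ is stabilisable and $(A,C)$ is detectable.

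At time $k\ge N_e$ the controller solves
$$\min\ \varphi_k\Psi_E+(1-\varphi_k)\Psi_C,\tag{2}$$
where
$$\Psi_E=|\hat x_{k-N_e|k}-\bar x_{k-N_e}|^2_{\Pi_k^{-1}}+\sum_{j=k-N_e}^{k-1}|\hat w_{j|k}|^2_{W^{-1}}+\sum_{j=k-N_e}^{k}|y_j-h(\hat x_{j|k})|^2,$$
$$\Psi_C=\sum_{j=k}^{k+N_c-1}\big(|\hat x_{j|k}|_Q^2+|\hat u_{j|k}|^2\big)+|\hat x_{k+N_c|k}|^2_{S_c}.$$
The trajectory obeys $\hat x_{j+1|k}=f(\hat x_{j|k},u_j)+\hat w_{j|k}$ for $j<k$, and $\hat x_{j+1|k}=f(\hat x_{j|k},\hat u_{j|k})$ for $j\ge k$. States, inputs, disturbances and output residuals may be constrained to closed neighbourhoods of the origin. The controller applies $u_k=\hat u_{k|k}$ and updates the prior by $\bar x_{k-N_e+1}=\hat x_{k-N_e+1|k}$.

This is the scheme of [4] with nominal predictions, as in the first example of that paper. Unit weights on inputs and residuals can always be obtained by rescaling $u$ and $y$.

**Assumption 2.** We have $Q,W\succ0$ and $S_c\succeq0$. The ratios $\theta_k=(1-\varphi_k)/\varphi_k$ lie in an interval $[\underline\theta,\bar\theta]\subset(0,\infty)$. The matrices $\Pi_k$ lie in a compact set of positive definite matrices.

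Both $\theta_k$ and $\Pi_k$ may depend on the data. The state of the closed loop is $\xi_k=(x_{k-N_e},\bar x_{k-N_e},u_{k-N_e},\dots,u_{k-1})$.

**Definition 1.** The loop is *robustly stable* if there are $c,r>0$ and $\rho\in(0,1)$ with the following property. If $|\xi_{N_e}|$ and $\bar d=\sup_j(|w_j|+|v_j|)$ are less than $r$, then (2) has a minimiser at every time, and
$$|\xi_k|\le c\rho^{k-N_e}|\xi_{N_e}|+c\bar d$$
for all choices of minimisers and admissible weights. A property holds *for long windows* if there is $N_0$ such that it holds for all $N_e,N_c\ge N_0$.

For an unconstrained linear plant, homogeneity allows $r=\infty$.

### 2.3 Relationship with the min–max problem

Put $d_j=(W^{-1/2}w_j,v_j)$ and $z_j=(Q^{1/2}x_j,u_j)$, so that the two stage costs are $|d_j|^2$ and $|z_j|^2$. Call a controller *admissible* if it is linear, time-invariant, causal and finite-dimensional, and internally stabilises $(A,B,C)$. Such a controller defines a convolution operator $T:d\mapsto z$ on $\ell_2(\mathbb Z)$ for the linearised plant. Let
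$$\gamma_*=\inf\|T\|,$$
with the infimum over admissible controllers.

If $\theta\gamma_*^2<1$, some admissible controller keeps $\sum_j\big((1-\varphi)|z_j|^2-\varphi|d_j|^2\big)$ nonpositive for all $d$. If $\theta\gamma_*^2>1$, this sum is unbounded above for every admissible controller. We therefore call the min–max problem *solvable* when $\theta\gamma_*^2<1$.

## 3 Robust stability and the choice of weight

We first attach a norm to each window and then state the results for the coupled problem. Sections 3.1 and 3.2 concern the linearised plant.

### 3.1 Estimation problem

Let $\Sigma\succ0$ be the stabilising solution of the filter Riccati equation
$$\Sigma=W+APA^T,\qquad P=\Sigma-\Sigma C^TV^{-1}C\Sigma,\qquad V=I+C\Sigma C^T.$$
Put $L=A\Sigma C^TV^{-1}$ and $A_L=A-LC$. Then
$$PA^T=\Sigma A_L^T,\qquad\Sigma=W+A\Sigma A_L^T,\qquad C\Sigma A_L^T=L^T.\tag{3}$$
With $C_1=V^{-1/2}C$, $C_L=\begin{bmatrix}W^{1/2}\\-L^T\end{bmatrix}$ and $D_e=\begin{bmatrix}0\\V^{-1/2}\end{bmatrix}$, these identities give
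$$|A_L^T\lambda+C_1^Ta|_\Sigma^2+|C_L\lambda+D_ea|^2=|\lambda|_\Sigma^2+|a|^2.\tag{4}$$
Taking $\lambda=(\zeta I-A_L^T)^{-1}C_1^Ta$ shows that
$$M_e(\zeta)=D_e+C_L(\zeta I-A_L^T)^{-1}C_1^T$$
is an isometry for $|\zeta|=1$.

Define $(\mathcal R\lambda)_j=C_L(A_L^T)^{-j-1}\lambda$ for $j<0$ and zero otherwise, and put
$$\|\lambda\|_e=\|\mathcal R\lambda\|_{\mathbb T}.$$
By (4), $\|\mathcal R\lambda\|_{\ell_2}=|\lambda|_\Sigma$. The disturbance $\mathcal R\lambda$ moves the state without appearing in the measurements.

**Lemma 1.** *For any admissible controller and any $d\in\ell_2$ with $d^-=\mathcal R\lambda$, we have $x_j=\Sigma(A_L^T)^{-j}\lambda$ for $j\le0$, and $y_j=0$, $u_j=0$ for $j<0$.*

**Proof.** Put $\lambda_j=(A_L^T)^{-j}\lambda$, so that $w_{j-1}=W\lambda_j$ and $v_{j-1}=-L^T\lambda_j$ for $j\le0$. By (3), the sequence $x_j=\Sigma\lambda_j$ satisfies $x_j=Ax_{j-1}+w_{j-1}$ and $Cx_{j-1}+v_{j-1}=0$. Together with a zero controller state, it is a solution of the closed loop that is bounded in the past. A stable loop has only one such solution. $\square$

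### 3.2 Control problem

Let $S\succ0$ be the stabilising solution of
$$S=Q+A^TSA_K,\qquad A_K=A-BK,\qquad K=R^{-1}B^TSA,\qquad R=I+B^TSB.$$
With $B_1=BR^{-1/2}$, $C_K=\begin{bmatrix}Q^{1/2}\\-K\end{bmatrix}$ and $D_c=\begin{bmatrix}0\\R^{-1/2}\end{bmatrix}$, the dual of (4) is
$$|A_Kx+B_1a|_S^2+|C_Kx+D_ca|^2=|x|_S^2+|a|^2.\tag{5}$$
An isometry can be completed to a square one. We may therefore append $n$ columns to $B_1$ and $D_c$, obtaining $\tilde B$ and a square $\tilde D$ for which (5) still holds. Then $\Theta(\zeta)=\tilde D+C_K(\zeta I-A_K)^{-1}\tilde B$ is unitary for $|\zeta|=1$. We also write $\Theta$ for its causal convolution operator.

Define $(\mathcal Ox)_j=C_KA_K^jx$ for $j\ge0$ and zero otherwise, and put
$$\|x\|_c=\|\mathcal Ox\|_{\mathbb T}.$$
Since $\mathcal O^*\mathcal O=S$, we have $|x|_S\le\|x\|_c$.

From $(\Theta^*g)_j=\tilde D^Tg_j+\sum_{i\ge1}\tilde B^T(A_K^T)^{i-1}C_K^Tg_{j+i}$ and $\tilde D^TC_K+\tilde B^TSA_K=0$, we obtain
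$$(\Theta^*\mathcal Ox)^+=0,\qquad(\Theta^*g^+)_j=\tilde B^T(A_K^T)^{-j-1}\mathcal O^*g\quad(j<0).\tag{6}$$
The operator $\Theta^*$ preserves $\|\cdot\|_{\mathbb T}$. Taking $g=\mathcal Ox$ in (6) thus gives
$$|B_1^T(\bar\zeta I-A_K^T)^{-1}Sx|\le\|x\|_c\qquad(|\zeta|=1).\tag{7}$$

### 3.3 Simultaneous estimation and control

For long windows, the loop is governed by the matrix
$$A_\theta=A-BK(I+\theta PS)^{-1}.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) If all $A_\theta$ with $\theta\in[\underline\theta,\bar\theta]$ are strict contractions in one norm, then the loop is robustly stable for long windows.*

*(b) Let the plant be linear and unconstrained, and let $\theta$ and $\Pi$ be constant. If $A_\theta$ has an eigenvalue outside the closed unit disc, then for long windows the noise-free loop has a solution with exponentially growing plant state.*

**Proof.** See Appendix A. $\square$

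Define the Gramians
$$G_c=\sum_{j\ge1}(A_K^T)^jSWSA_K^j,\qquad G_e=\sum_{j\ge1}A_L^j\Sigma Q\Sigma(A_L^T)^j,$$
and the $2n\times2n$ matrix
$$H=\begin{bmatrix}S^{1/2}\Sigma^{1/2}&S^{-1/2}G_c^{1/2}\\G_e^{1/2}\Sigma^{-1/2}&0\end{bmatrix}.$$

**Theorem 1.** *Under Assumptions 1 and 2, we have $\|H\|\le\gamma_*$. If*
$$40\,\bar\theta\,\|H\|_1^2<1,\tag{8}$$
*then the loop is robustly stable for long windows. In particular, this holds if $160\,n^2\,\bar\theta\gamma_*^2<1$.*

**Proof.** See Appendix B. $\square$

**Remark 1.** No bound is placed on the rate of change of $\varphi_k$. Any adaptation law is covered once its values are clipped to an interval that satisfies (8).

We now take $Q=W=\varepsilon I$ with $\varepsilon$ small, which describes expensive control and a trusted model. Suppose that $A$ has no eigenvalue on the unit circle. Write $A=\operatorname{diag}(A_u,A_s)$ in suitable coordinates, with $A_u^{-1}$ and $A_s$ Schur, and split $B$ and $C$ accordingly. Let $X,Y\succ0$ solve
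$$A_uXA_u^T=X+B_uB_u^T,\qquad A_u^TYA_u=Y+C_u^TC_u.\tag{9}$$
Let $\sigma_1>\dots>\sigma_q>0$ be the *distinct* values of $\lambda^{-1/2}$, where $\lambda$ runs over the eigenvalues of $XY$.

**Theorem 2.** *Let $Q=W=\varepsilon I$, and let $\theta>0$ and $\Pi\succ0$ be constant.*

*(a) Let Assumption 1 hold, with no eigenvalue of $A$ on the unit circle. If*
$$\sum_{i=1}^q\arctan\big(\sqrt\theta\,\sigma_i\big)\le\frac\pi4,\tag{10}$$
*then, for each sufficiently small $\varepsilon>0$, the loop is robustly stable for long windows.*

*(b) Let $\sigma_1>\dots>\sigma_q>0$ violate (10). There is a controllable, observable and unconstrained single-input single-output linear plant of order $q$ that has these values and the following property. For each sufficiently small $\varepsilon>0$, the noise-free loop has exponentially growing solutions for long windows. Moreover, as $\varepsilon\to0$, we have $\gamma_*\to\sigma_1$, and the singular values of $H$ tend to $\sigma_1,\dots,\sigma_q,0,\dots,0$.*

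**Proof.** See Appendix C. $\square$

Let $c_n$ be the supremum of the numbers $c$ such that, for all plants of order $n$ and all constant weights satisfying Assumptions 1 and 2, the inequality $\theta\gamma_*^2<c$ implies robust stability for long windows.

**Corollary 1.** *For every $n\ge1$,*
$$\frac1{160\,n^2}\le c_n\le\tan^2\frac{\pi}{4n}\le\frac1{n^2}.$$
*The factor $40$ in (8) cannot be reduced below $16/\pi^2$. For $p>1$, there is no $c>0$ such that $\theta\|H\|_p^2<c$ guarantees robust stability for long windows in all dimensions.*

**Proof.** The lower bound is Theorem 1. Fix $\theta>0$ and apply Theorem 2(b) with $q=n$ and distinct numbers $\sqrt\theta\sigma_i$ slightly above $\tan(\pi/4n)$. This gives unstable loops with $\theta\gamma_*^2$ arbitrarily close to $\tan^2(\pi/4n)$, which is at most $1/n^2$ by convexity of the tangent. For these loops, $\theta\|H\|_p^2$ is arbitrarily close to $n^{2/p}\tan^2(\pi/4n)$. As $n\to\infty$, this tends to $\pi^2/16$ if $p=1$ and to zero if $p>1$. $\square$

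**Remark 2.** The proof works for every fixed $\varphi\in(0,1)$. Hence each such weight fails, for long windows, on some plants with arbitrarily small $\gamma_*$.

## 4 Examples

### 4.1 Example 1

For scalar plants, solvability of the min–max problem is enough, so $c_1=1$. Let $A=a$, $A_K=a_K$ and $t=\theta PS$. Then
$$A_\theta=\frac{a_K+ta}{1+t}.$$
If $|a|\le1$, this is Schur for every $\theta$.

Suppose that $|a|>1$ and $\theta\gamma_*^2<1$. The equation $S=Q+aa_KS$ and the fact that $aa_K>0$ give $|a_K|<1/|a|$. Also $a^2P<\Sigma$ and $\Sigma S\le\|H\|^2\le\gamma_*^2$, so $t<1/|a|$. Hence $|a_K|+t|a|<1+t$, and Lemma 2(a) applies.

### 4.2 Example 2

Two states suffice for failure at $\varphi=1/2$. Take
$$A=\operatorname{diag}(1.1,\ 1.01),\qquad B=C^T=(0.8,\ 0.25)^T,\qquad Q=W=\varepsilon I.$$
Then $X=Y=[B_iB_j/(A_{ii}A_{jj}-1)]$, which gives $\sigma_1\approx0.783$ and $\sigma_2\approx0.205$. In the limit $\varepsilon\to0$, identity (15) of Appendix C shows that $\det(I-A_\theta)$ has the sign of
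$$10^3\det\big(X(A-I)-\theta(I-A^{-1})X^{-1}\big)\approx6.230-7.676\,\theta+0.1445\,\theta^2.$$
A negative value forces a real eigenvalue greater than one. Also $\gamma_*\to\sigma_1$, by the last step of Appendix C. For fixed $\varphi$, small $\varepsilon$ and long windows, we obtain the following.

| Weight | Conclusion |
|---|---|
| $0.39\le\varphi<1$ | the min–max problem is solvable |
| $0.02\le\varphi\le0.54$ | the simultaneous scheme is unstable |
| $0.57\le\varphi<1$ | (10) holds and the simultaneous scheme is robustly stable |

## 5 Conclusions

For quadratic costs, nominal predictions and long windows, the weight of the simultaneous scheme can be chosen safely from a trace norm, and it may then be adapted freely. A choice based on the optimal $H_\infty$ gain alone needs a safety factor of order $n^2$, and this order is both sufficient and necessary.

Three limitations remain. The exact value of $c_n$ is not determined for $n\ge2$. The window lengths are not explicit. For nonlinear or constrained plants, the results are local.

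## Appendix A. Proof of Lemma 2

We use the following standard fact [13]. Under stabilisability and detectability, the Riccati difference equation converges to its stabilising solution from every positive semidefinite initial value. By monotonicity, the convergence is uniform on bounded sets of initial values.

**The linear noise-free loop.** Let the plant be linear and unconstrained, with $w=v=0$. Put $N=N_e$, $e_k=\bar x_{k-N}-x_{k-N}$ and $\eta_j=\hat x_{k-N+j|k}-x_{k-N+j}$.

Minimising over the future inputs replaces $\Psi_C$ by $|\hat x_{k|k}|^2_{S'}$ and gives $u_k=-K'\hat x_{k|k}$, where $(S',K')\to(S,K)$ as $N_c\to\infty$. It remains to minimise
$$|\eta_0-e_k|^2_{\Pi^{-1}}+\sum_{j=0}^{N-1}|\eta_{j+1}-A\eta_j|^2_{W^{-1}}+\sum_{j=0}^N|C\eta_j|^2+\theta|x_k+\eta_N|_{S'}^2.$$
The minimiser is linear in $(x_k,e_k)$, and $e_{k+1}=\eta_1$. We identify its coefficients in three steps.

First, eliminate $\eta_0,\dots,\eta_{N-1}$ by the Kalman recursion. The first three terms become $|\eta_N-\Phi e_k|^2_{(P')^{-1}}$ plus a constant, with $P'\to P$. The matrix $\Phi$ is a bounded matrix times a product of $N$ bounded factors that converge to the Schur matrix $A_L$. Hence $\Phi\to0$, and
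$$\hat x_{k|k}=(I+\theta P'S')^{-1}(x_k+\Phi e_k).$$

Second, let $x_k=0$ and eliminate backwards. With $\Omega_0=C^TC+\theta S'$ and $\Omega_{i+1}=C^TC+A^T\Omega_i(I+W\Omega_i)^{-1}A$, we get
$$\eta_1=(I+W\Omega_{N-1})^{-1}A(I+\Pi\Omega_N)^{-1}e_k.$$
The matrices $\Omega_i$ converge to a limit $\Omega\succeq0$ that does not depend on $\Omega_0$.

Third, let $e_k=0$. Comparison with $\eta=0$ bounds the optimal cost by $\theta|x_k|_{S'}^2$. Hence $|\eta_1|\le c|x_k|$, with $c$ independent of the windows.

Together, these steps give
$$\begin{bmatrix}x_{k+1}\\e_{k+1}\end{bmatrix}=\left(\begin{bmatrix}A_{\theta_k}&0\\O(1)&F_{\Pi_k}\end{bmatrix}+o(1)\right)\begin{bmatrix}x_k\\e_k\end{bmatrix},\qquad F_\Pi=(I+W\Omega)^{-1}A(I+\Pi\Omega)^{-1},\tag{11}$$
uniformly in the admissible weights as $N_e,N_c\to\infty$.

**A common norm for $F_\Pi$.** The equation for $\Omega$ shows that $\ker\Omega$ is $A$-invariant and lies in $\ker C$. On this subspace $F_\Pi=A$, which is Schur there by detectability. The same equation gives $|(I+W\Omega)^{-1}Ae|_\Omega\le|e|_\Omega$. Moreover,
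$$\Omega^{1/2}(I+\Pi\Omega)^{-1}=(I+\Omega^{1/2}\Pi\Omega^{1/2})^{-1}\Omega^{1/2}.$$
It follows that $|F_\Pi e|_\Omega\le\rho_0|e|_\Omega$, with $\rho_0<1$ independent of $\Pi$.

A block triangular family with uniformly contracting diagonal blocks and a bounded off-diagonal block contracts in a suitably weighted sum of the two norms. Thus all $F_\Pi$ contract in one norm.

**Part (a).** The same observation shows that, for long windows, all matrices in (11) contract uniformly in one norm. Fix such windows. The pair $(x_k,e_k)$ is a linear function of $\xi_k$, and $\xi_{k+N}$ is bounded by a multiple of $\max_{k\le j\le k+N}|(x_j,e_j)|$. The linear recursion for $\xi_k$ is therefore exponentially stable, uniformly over all weight sequences. Hence its transition matrices also contract uniformly in one norm.

Now consider (1). Let $b$ collect $\xi_k$ and the noises in the window, and let $p=(\hat x_{k-N|k}-\bar x_{k-N},\hat w,\hat u)$. The cost has the form $|g(p,b)|^2$, where $g$ is continuous and $g=g_0+o(|p|+|b|)$ with $g_0$ linear. Both $|g|$ and $|g_0|$ are at least $c|p|$ for some $c>0$. These estimates are uniform in the weights.

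For small $b$, the point $p=0$ is feasible. Hence minimisers $p^\circ$ exist and are $O(|b|)$. The minimiser $p_0$ of $|g_0|^2$ is also $O(|b|)$, so it is feasible. Therefore
$$c^2|p^\circ-p_0|^2\le|g_0(p^\circ,b)|^2-|g_0(p_0,b)|^2=o(|b|^2).$$
The update of $\xi_k$ thus differs from the linear update by $o(|b|)$. In the contracting norm, this gives $\|\xi_{k+1}\|\le\rho\|\xi_k\|+c'\bar d$ near the origin, with $\rho<1$. Definition 1 follows by induction.

**Part (b).** For long windows, the constant matrix in (11) has an eigenvalue $\lambda$ with $|\lambda|>1$, while its lower right block is Schur. An eigenvector $(x,e)$ therefore has $x\ne0$. The sequence $\lambda^k(x,e)$, with its associated inputs for $k\ge0$, solves the loop. Its real or imaginary part is the required solution. $\square$

## Appendix B. Proof of Theorem 1

Put $\nu=\|H\|_1$ and fix an admissible controller. Let $\mathcal K$ be the space of all $d\in\ell_2$ with $d^-\in\operatorname{ran}\mathcal R$. It is invariant under $\tau$. For $d\in\mathcal K$ and $z=Td$, define
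$$\mathcal Hd=z^-+\mathcal OS^{-1}\mathcal O^*z.$$

**Lemma 3.** *The operator $\mathcal H$ and the matrix $H$ have the same nonzero singular values, and $\|H\|\le\gamma_*$. If $d^-=\mathcal R\lambda$ and $w_j=0$ for $j\ge0$, then $\mathcal Hd=z^-+\mathcal O\Sigma\lambda$.*

**Proof.** Let $d^-=\mathcal R\lambda$. By Lemma 1, $x_0=\Sigma\lambda$ and $\|z^-\|_{\ell_2}=|\lambda|_{G_e}$. Put $\delta_j=(R^{1/2}(u_j+Kx_j),0)$ for $j\ge0$ and zero otherwise. For $j\ge0$,
$$x_{j+1}=A_Kx_j+\tilde B\delta_j+w_j,\qquad z_j=C_Kx_j+\tilde D\delta_j.$$
Hence
$$z^+=\mathcal Ox_0+\sum_{j\ge0}\tau^{j+1}\mathcal Ow_j+\Theta\delta.$$
By (6), $\mathcal O^*\Theta\delta=0$, and therefore
$$\mathcal O^*z=S\Sigma\lambda+\mathcal Gd^+,\qquad\mathcal Gd^+=\sum_{j\ge0}(A_K^T)^{j+1}Sw_j.$$
This proves the last assertion.

Since $\mathcal G\mathcal G^*=G_c$, we can write $\mathcal G=G_c^{1/2}U$ with $UU^*=I$. Then
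$$\|\mathcal Hd\|_{\ell_2}^2=|\lambda|_{G_e}^2+|\mathcal O^*z|^2_{S^{-1}}=\left|H\begin{bmatrix}\Sigma^{1/2}\lambda\\Ud^+\end{bmatrix}\right|^2.$$
The map $d\mapsto(\Sigma^{1/2}\lambda,Ud^+)$ is a co-isometry, so the nonzero singular values agree. Finally, $\mathcal H$ is a restriction of $T$ followed by an orthogonal projection. Thus $\|H\|\le\|T\|$ for every admissible controller. $\square$

In particular, $\nu\le2n\gamma_*$, so the last sentence of the theorem follows from (8).

**Lemma 4.** *For all complex vectors $\lambda$, $x$ and $a$ of the appropriate sizes,*
$$\|\Sigma\lambda\|_c\le4\nu\|\lambda\|_e,\qquad\|\Sigma C_1^Ta\|_c\le4\nu|a|,\tag{12}$$
$$\|Sx\|_e\le4\nu\|x\|_c,\qquad\|SB_1a\|_e\le4\nu|a|.\tag{13}$$

**Proof.** By (6) and causality of $\Theta$, we have $(\Theta^*Td)^-=\Theta^*\mathcal Hd$ for $d\in\mathcal K$. Also $(Td)^-=(\mathcal Hd)^-$. Thus, for both $\mathcal T=T$ and $\mathcal T=\Theta^*T$, the map $d\mapsto(\mathcal Td)^-$ on $\mathcal K$ has trace norm at most $\nu$.

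Fix a summable $d\in\mathcal K$ and put $g=\mathcal Td$. Since $\mathcal T$ commutes with $\tau$, the block Hankel matrix $\Gamma=[g_{-1-i-j}]_{i,j\ge0}$ represents the composition
$$(\beta_j)_{j\ge0}\longmapsto\sum_j\beta_j\tau^jd\longmapsto\Big(\mathcal T\sum_j\beta_j\tau^jd\Big)^-.$$
The first map takes values in $\mathcal K$ and has norm at most $\|d\|_{\mathbb T}$. Hence $\|\Gamma\|_1\le\nu\|d\|_{\mathbb T}$. The norms of the blocks along any one diagonal sum to at most the trace norm, so
$$\|g^-\|_{\mathbb T}\le\sum_{i\ge0}\big(|\Gamma_{ii}|+|\Gamma_{i,i+1}|\big)\le2\nu\|d\|_{\mathbb T}.$$
The two choices of $\mathcal T$ show that $\|z^-\|_{\mathbb T}$ and $\|\mathcal Hd\|_{\mathbb T}$ are both at most $2\nu\|d\|_{\mathbb T}$.

If $d^-=\mathcal R\lambda$ and $w_j=0$ for $j\ge0$, Lemma 3 now gives
$$\|\Sigma\lambda\|_c=\|\mathcal Hd-z^-\|_{\mathbb T}\le4\nu\|d\|_{\mathbb T}.$$
The choice $d=\mathcal R\lambda$ proves the first bound in (12). For the second, take $\lambda=C_1^Ta$, $d_0=D_ea$ and $d_j=0$ for $j>0$. Then $w_0=0$ and the transform of $d$ is $M_e(\bar\zeta)a$, so $\|d\|_{\mathbb T}=|a|$.

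Replacing $(A,B,C,Q,W)$ by $(A^T,C^T,B^T,W,Q)$ exchanges $S$ with $\Sigma$, $B_1$ with $C_1^T$, and $\|\cdot\|_c$ with $\|\cdot\|_e$. It replaces $H$ by $H^T$. This turns (12) into (13). $\square$

**Lemma 5.** *Let $\mu=20\nu^2$ and $K_m=R^{1/2}K(PS)^m$. Then $\|PSx\|_c\le\mu\|x\|_c$, and*
$$\|K_m(\zeta I-A_K)^{-1}B_1\|\le\mu^m\qquad(m\ge1,\ |\zeta|=1).\tag{14}$$

**Proof.** We have $P\lambda=\Sigma\lambda-\Sigma C_1^T(C_1\Sigma\lambda)$, and $|C_1\Sigma\lambda|\le|\lambda|_\Sigma$ because $P\succeq0$. We also have $PA^T\lambda=\Sigma A_L^T\lambda$. The sequence $\mathcal RA_L^T\lambda$ is a shift of $\mathcal R\lambda$ with the entry $C_L\lambda$ removed, and $|C_L\lambda|\le|\lambda|_\Sigma$. Therefore (12) gives
$$\max\{\|P\lambda\|_c,\ \|PA^T\lambda\|_c\}\le4\nu\big(\|\lambda\|_e+|\lambda|_\Sigma\big).$$
Next, $|Sx|_\Sigma\le\nu|x|_S$, because $S^{1/2}\Sigma^{1/2}$ is a block of $H$. Also $|B_1a|_S\le|a|$ by (5). Taking $\lambda=Sx$ and $\lambda=SB_1a$ and using (13), we obtain
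$$\|PSx\|_c\le\mu\|x\|_c,\qquad\|PA^TSB_1a\|_c\le\mu|a|.$$
Since $R^{1/2}K=B_1^TSA$, we have $K_m^Ta=Sx$ with $x=(PS)^{m-1}PA^TSB_1a$. This vector satisfies $\|x\|_c\le\mu^m|a|$. Inequality (7) now bounds the adjoint of the matrix in (14). $\square$

We can now finish the proof. By (8), $t=\bar\theta\mu<1/2$, so $s=\sum_{m\ge1}t^m<1$. For $0\le\theta\le\bar\theta$, the Neumann series of $(I+\theta PS)^{-1}$ converges and gives
$$A_\theta x=A_Kx+B_1a,\qquad a=-\sum_{m\ge1}(-\theta)^mK_mx.$$
Put $\Xi=s\sum_{m\ge1}t^m\mu^{-2m}K_m^TK_m$, which converges because $K_m=O(\mu^m)$. The Cauchy–Schwarz inequality gives $|a|\le|x|_\Xi$. By (14),
$$\max_{|\zeta|=1}\|\Xi^{1/2}(\zeta I-A_K)^{-1}B_1\|\le s<1.$$
Since $A_K$ is Schur, the strict bounded real lemma [14] provides $Z\succ0$ such that
$$|A_Kx+B_1a|_Z^2+|x|_\Xi^2<|x|_Z^2+|a|^2\qquad\text{for all }(x,a)\ne0.$$
Hence $|A_\theta x|_Z<|x|_Z$ for all $x\ne0$ and all $\theta\in[0,\bar\theta]$. Lemma 2(a) completes the proof. $\square$

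## Appendix C. Proof of Theorem 2

**Lemma 6.** *For distinct $\sigma_1,\dots,\sigma_q>0$, the matrix*
$$\Lambda=\left[\frac{1-\theta\sigma_i\sigma_j}{\sigma_i+\sigma_j}\right]$$
*is positive semidefinite if and only if (10) holds.*

**Proof.** Let $D=\operatorname{diag}(\sigma_j)$, $\alpha_j=\arctan(\sqrt\theta\sigma_j)$ and $\mathcal C=[1/(\sigma_i+\sigma_j)]$. The matrix $\mathcal C$ is the Gram matrix of the functions $e^{-\sigma_jt}$ on $(0,\infty)$, so it is positive definite. With $\mathbf 1$ the vector of ones, we have $D\mathcal C+\mathcal CD=\mathbf 1\mathbf 1^T$ and $\Lambda=\mathcal C-\theta D\mathcal CD$. Hence
$$(I+\mathrm i\sqrt\theta D)\,\mathcal C\,(I+\mathrm i\sqrt\theta D)=\Lambda+\mathrm i\sqrt\theta\,\mathbf 1\mathbf 1^T.$$
The function $s\mapsto\det(\Lambda+s\mathbf 1\mathbf 1^T)$ is affine with real coefficients. Taking real parts of determinants gives
$$\det\Lambda=\det\mathcal C\ \prod_j(1+\theta\sigma_j^2)\ \cos\Big(2\sum_j\alpha_j\Big).$$
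The same formula holds for every principal submatrix. Under (10), all principal minors are therefore nonnegative. Otherwise, the first partial sum of the $\alpha_j$ that exceeds $\pi/4$ is less than $3\pi/4$, and the corresponding minor is negative. $\square$

**The limit $\varepsilon\to0$.** At $\varepsilon=0$, the stabilising Riccati solutions are $S=\operatorname{diag}(X^{-1},0)$ and $\Sigma=\operatorname{diag}(Y^{-1},0)$. Stabilising solutions depend continuously on the data, by the implicit function theorem. By Lemma 2, it is therefore enough to locate the eigenvalues of $A_\theta$ at $\varepsilon=0$. This matrix is block triangular, with $A_s$ as one diagonal block, so we may assume that $A=A_u$.

Equations (9) then give $A_K=XA^{-T}X^{-1}$ and $P=A^{-1}\Sigma A^{-T}$. Consequently,
$$A_\theta(X+\theta P)=A_KX+\theta AP=(X+\theta\Sigma)A^{-T}.\tag{15}$$
Choose coordinates in which $X=I$ and $\Sigma=D^2$, where $D=\operatorname{diag}(s_i)$ lists the values $\sigma_j$ with their multiplicities. By (9), the Schur matrix $F=A^{-T}$ satisfies
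$$F^TF\preceq I,\qquad P=F^TD^2F\preceq D^2.$$
For $|\zeta|=1$ and $G=\bar\zeta F$, identity (15) becomes
$$(I-\bar\zeta A_\theta)(I+\theta P)=(I-G)-\theta(I-G^*)D^2G.\tag{16}$$

**Part (a).** Put $J=(I-G)^{-1}$, $E=J-\frac12I$ and $M=DE+E^*D$. Then
$$E+E^*=J^*(I-G^*G)J\succeq0,\qquad D^2E+E^*D^2=J^*(D^2-G^*D^2G)J\succeq0.$$
It follows that
$$DM+MD=(D^2E+E^*D^2)+D(E+E^*)D\succeq0.$$
Entrywise,
$$(M-\theta DMD)_{ij}=(DM+MD)_{ij}\,\frac{1-\theta s_is_j}{s_i+s_j}.$$
The matrix of the second factors arises from $\Lambda$ by repeating rows and columns, so it is positive semidefinite by Lemma 6. The Schur product theorem gives $M-\theta DMD\succeq0$.

Multiply (16) by $J^*$ on the left and by $JD$ on the right. Its right side becomes
$$E^*D-\theta D^2ED+\tfrac12(D+\theta D^3).$$
The sum of this matrix and its adjoint is $M-\theta DMD+D+\theta D^3\succ0$. So the matrix in (16) is invertible, and $A_\theta$ has no eigenvalue on the unit circle.

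Condition (10) also holds for all smaller values of $\theta$, and $A_0=F$ is Schur. By continuity of the eigenvalues, $A_\theta$ is Schur.

**Part (b).** Take $D$ and $\mathcal C$ from the proof of Lemma 6. For small $t>0$, put $\Delta=tD\mathcal C$ and
$$A=(I+\Delta)(I-\Delta)^{-1},\qquad B=\sqrt{2t}\,(I-\Delta)^{-1}\mathbf 1,\qquad C=\sqrt{2t}\,\mathbf 1^TD^{-1}(I-\Delta)^{-1}.$$
The eigenvalues of $\Delta$ lie in $(0,1)$, so those of $A$ exceed one. From $D\mathcal C+\mathcal CD=\mathbf 1\mathbf 1^T$ we get
$$AA^T=I+BB^T,\qquad A^TD^{-2}A=D^{-2}+C^TC.$$
Thus $X=I$ and $Y=D^{-2}$. These Gramians are positive definite, so the plant is controllable and observable, and it has the prescribed values $\sigma_j$.

Since $F=I-2t\,\mathcal CD+O(t^2)$, identity (16) at $\zeta=1$ gives
$$A_\theta=I-2t\,\Lambda D(I+\theta D^2)^{-1}+O(t^2).$$
By Lemma 6, $\Lambda$ has a negative eigenvalue. By Sylvester's law of inertia, so does its product with a positive diagonal matrix. For small $t$, the matrix $A_\theta$ therefore has an eigenvalue with real part greater than one. Fix such a $t$. Continuity in $\varepsilon$ and Lemma 2(b) give the instability.

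**The limits of $H$ and $\gamma_*$.** This step applies to every controllable and observable plant with $A=A_u$. As $\varepsilon\to0$, the matrices $S$ and $\Sigma$ have positive definite limits, while $G_c,G_e\to0$. This gives the limits of the singular values of $H$. Lemma 3 then gives $\liminf\gamma_*\ge\sigma_1$.

For the reverse bound, fix $\gamma>\sigma_1$ and use the matrices at $\varepsilon=0$. Put $Z=X-\gamma^{-2}\Sigma\succ0$ and $Z_f=X-\gamma^{-2}P$. Then
$$AZ_fA^T=Z+BB^T,\qquad Z_f=Z+\gamma^{-2}PC^TVCP.\tag{17}$$
Consider the filter
$$\iota_k=y_k-Cp_k,\qquad\check x_k=p_k+PC^T\iota_k,\qquad p_{k+1}=A\check x_k+Bu_k,$$
and let $u_k$ minimise $|u|^2+|A\check x_k+Bu|^2_{Z^{-1}}$. By (17) and the Cauchy–Schwarz inequality,
$$|u_k|^2+|p_{k+1}|^2_{Z^{-1}}=|\check x_k|^2_{Z_f^{-1}}\le|p_k|^2_{Z^{-1}}+\gamma^2|\iota_k|^2_{V^{-1}}.\tag{18}$$

The error $x_k-p_k$ evolves with the Schur matrix $A_L$. By (18), a non-decaying mode of $p_k$ with $\iota=0$ would have modulus one and zero input. It would then be a mode of $A$ on the unit circle, which is impossible. Hence this controller is admissible.

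The map from $v$ to $V^{-1/2}\iota$ is the transpose of the lower block of $M_e$, so it has gain at most one. Summing (18) shows that the gain from $v$ to $u$ is at most $\gamma$. For this fixed controller, all other blocks of $T$ are $O(\sqrt\varepsilon)$. Thus $\limsup\gamma_*\le\gamma$, and letting $\gamma\downarrow\sigma_1$ completes the proof. $\square$
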